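\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\xb}{\bar x}
\newcommand{\yb}{\bar y}
\newcommand{\zb}{\bar z}
\newcommand{\Bb}{\bar B}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\spn}{sp}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\dist}{dist}

\title{On inner calmness* of multiplier mappings:\\ exact criteria and the necessity of polyhedrality}
\author{Claude}
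\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Benko proved that the multiplier mapping of a metrically subregular system $\varphi(x)\in Q$ is inner calm* in the fuzzy sense if $Q$ is convex polyhedral, and inner calm* in those directions in which the system is also non-degenerate. We replace non-degeneracy by necessary and sufficient conditions. In particular, inner calmness* fails exactly on the relative interiors of finitely many cones, which are determined by a rank test at nearby feasible points. Inner calmness* at all normal vectors is characterized without any constraint qualification. We also show that, whenever a closed convex set has a nonpolyhedral tangent cone, the fuzzy property fails for some $C^\infty$ system satisfying Robinson's constraint qualification. As an application, we obtain semismoothness* of the normal cone mapping for a class of degenerate systems.
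\end{abstract}

\section{Introduction}

Normal vectors to a feasible region $C=\{x\mid\varphi(x)\in Q\}$ are usually handled through the \emph{multiplier mapping}
\begin{equation}\label{eq:Lambda}
\Lambda(x,y):=\{\lambda\in N_Q(\varphi(x))\mid \nabla\varphi(x)^T\lambda=y\}.
\end{equation}
To differentiate the normal cone mapping $N_C$, one has to lift a convergent sequence in $\gph N_C$ to a sequence of multipliers, preferably one that converges at the same rate. \emph{Inner calmness*} of $\Lambda$, introduced by Benko \cite{Be21}, says that this can be done along a subsequence. Its \emph{fuzzy} version allows one to first replace the given sequence by another one with the same direction.

The main result of \cite{Be21}, recalled in Theorem~\ref{thm:Benko}, concerns metrically subregular systems. It gives the fuzzy property if $Q$ is convex polyhedral, and the full property under an additional \emph{directional non-degeneracy} condition. Both properties have their own use. Benko and Mehlitz \cite{BM22} showed that the fuzzy one is equivalent to the calculus rule for tangents to images, and they employed it in the stability analysis of stationarity systems \cite{BM24}. The sharper estimates for directional limiting normals in \cite{Be21,BM22} rely on the full property.

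Rank conditions are a classical substitute for non-degeneracy, see Janin \cite{Ja84} and Minchenko and Stakhovski \cite{MS11}. For perturbed linear systems, Luo and Tseng \cite{LT94} characterized uniform boundedness of Hoffman constants, and C\'anovas et al.\ \cite{CGHP20} computed moduli of Lipschitz lower semicontinuity. The question studied here is different: the perturbations are confined to $\dom\Lambda$, and the limit multiplier may depend on the sequence. To our knowledge, no characterization of inner calmness* of $\Lambda$ in terms of the constraints is available. Nor does it seem to be known whether polyhedrality is needed for the fuzzy property. One might expect that it is not, since Gfrerer and Mordukhovich \cite{GM19} computed the graphical derivative of $N_C$ for all $C^2$-cone reducible sets under metric subregularity alone.

We settle both questions. After the preliminary Section~2, Section~3 contains the main result, Theorem~\ref{thm:main}. For a subregular inequality system, its first part reads as follows. At a feasible point $x$ near $\xb$, take a face of the cone generated by the active gradients, and let $J$ index the active gradients lying in this face. Say that $J$ \emph{collapses} if, for such points $x$ arbitrarily close to $\xb$,
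\[
\operatorname{rank}\{\nabla\varphi_i(x)\}_{i\in J}>\operatorname{rank}\{\nabla\varphi_i(\xb)\}_{i\in J}.
\]
Then $\Lambda$ fails to be inner calm* at $(\xb,\yb)$ if and only if $\yb$ is a combination, with strictly positive coefficients, of the vectors $\nabla\varphi_i(\xb)$, $i\in J$, for some collapsing $J$. The theorem also gives an exact criterion for each single direction, and one that assumes no constraint qualification.

In Section~4 we construct a counterexample to the fuzzy property for \emph{every} closed convex set with a nonpolyhedral tangent cone. Among $C^2$-cone reducible sets, this identifies precisely those for which the fuzzy part of Benko's theorem holds. Section~5 extends the semismoothness* result of \cite{Be21} to degenerate systems.

We write $\ri A$, $\spn A$ and $A^\circ$ for the relative interior, linear hull and negative polar of $A$, and $\ball$ for the closed Euclidean unit ball. The symbols $T_A$ and $N_A$ denote the tangent and the limiting normal cone, and $\ip{\lambda,\varphi}$ is the function $x\mapsto\ip{\lambda,\varphi(x)}$. Faces are nonempty, $t_k\downarrow0$ means $0<t_k\to0$, and subsequences are not relabelled.

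\section{Preliminaries}

A sequence $z_k$ converges to $\zb$ \emph{from direction} $d$ if $z_k=\zb+t_kd_k$ with $t_k\downarrow0$ and $d_k\to d$. All inner properties in this paper are understood with respect to the domain.

\begin{definition}[\cite{Be21}]
Let $S$ be a set-valued mapping between Euclidean spaces and let $\zb\in\dom S$. At $\zb$, the mapping $S$ is
\begin{itemize}
\item[(i)] \emph{inner semicompact} if every sequence $z_k\to\zb$ in $\dom S$ admits, along a subsequence, a convergent selection $\lambda_k\in S(z_k)$;
\item[(ii)] \emph{inner calm* in direction} $d$ if there is $\kappa>0$ such that every sequence $z_k\in\dom S$ converging to $\zb$ from $d$ admits, along a subsequence, $\lambda_k\in S(z_k)$ and a point $\lambda$ with
\begin{equation}\label{eq:ic}
\norm{\lambda_k-\lambda}\le\kappa\norm{z_k-\zb};
\end{equation}
\item[(iii)] \emph{inner calm* in the fuzzy sense} if, for every unit vector $d\in T_{\dom S}(\zb)$, estimate \eqref{eq:ic} holds for some $\kappa$, some $\lambda$, some $z_k$ converging to $\zb$ from $d$, and some $\lambda_k\in S(z_k)$.
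\end{itemize}
\end{definition}

Every convergent sequence converges from direction $0$. Hence (ii) with $d=0$ is the nondirectional property, called simply \emph{inner calmness*}.

Throughout, $Q\subset\R^m$ is closed and convex, $\varphi:\R^n\to\R^m$ is twice continuously differentiable, $\xb\in C=\varphi^{-1}(Q)$, and $\Lambda$ is given by \eqref{eq:Lambda}. We abbreviate
\[
G(x):=N_Q(\varphi(x)),\qquad B(x):=\nabla\varphi(x)^T,\qquad \Bb:=B(\xb),\qquad B_k:=B(x_k).
\]
Note that $\norm{B(x)-\Bb}\le\ell\norm{x-\xb}$ near $\xb$ for some $\ell$. A direct argument by contradiction shows that $\Lambda$ is inner semicompact at $(\xb,\yb)$ if and only if there is $R>0$ with
\begin{equation}\label{eq:R}
\Lambda(x,y)\cap R\ball\neq\emptyset\quad\text{for all }(x,y)\in\dom\Lambda\text{ near }(\xb,\yb).
\end{equation}

The \emph{metric subregularity constraint qualification} (MSCQ) holds at $\xb$ if $\dist(x,C)$ is bounded near $\xb$ by a multiple of $\dist(\varphi(x),Q)$. It then holds at all nearby feasible points with a common constant $\gamma$, and at these points
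\begin{equation}\label{eq:MSCQ}
N_C(x)=B(x)G(x),\quad T_C(x)=N_C(x)^\circ,\quad \Lambda(x,y)\cap\gamma\norm{y}\ball\ne\emptyset\ \text{ for }y\in N_C(x),
\end{equation}
see \cite[Section 2]{GM19}. MSCQ follows from \emph{Robinson's constraint qualification} $\ker\Bb\cap G(\xb)=\{0\}$.

\begin{theorem}[{\cite[Theorem 3.9]{Be21}}]\label{thm:Benko}
Let MSCQ hold at $\xb$ and let $\yb\in N_C(\xb)$. Then $\Lambda$ is inner semicompact at $(\xb,\yb)$. If $Q$ is polyhedral, $\Lambda$ is inner calm* there in the fuzzy sense. If, in addition, $(u,v)$ is a unit vector and
\begin{equation}\label{eq:nondeg}
\ker\Bb\cap\spn N_{T_Q(\varphi(\xb))}(\nabla\varphi(\xb)u)=\{0\},
\end{equation}
then $\Lambda$ is inner calm* at $(\xb,\yb)$ in direction $(u,v)$.
\end{theorem}

\subsection{Visible faces and elementary estimates}

From here to the end of Section~3, $Q$ is convex polyhedral. Then $G$ takes finitely many values on $C$, all of them convex polyhedral cones. Let $\mathcal F$ be the finite family of all their faces. If $x_k\to x$ in $C$ and $G(x_k)=G_0$ for all $k$, then
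\begin{equation}\label{eq:perp}
G_0\subset G(x)\qquad\text{and}\qquad G_0\perp\varphi(x_k)-\varphi(x).
\end{equation}
The inclusion holds because $\gph N_Q$ is closed. The orthogonality follows since the elements of $G_0$ are normal to $Q$ at both points.

\begin{definition}\label{def:collapse}
A cone $F$ is \emph{visible} at $x\in C$ if $F=\{\lambda\in G(x)\mid B(x)\lambda\in E\}$ for some face $E$ of $B(x)G(x)$. It \emph{collapses in direction} $u$ if there are $x_k\in C$ converging to $\xb$ from $u$ such that $F$ is visible at $x_k$ and
\[
\dim B_kF>\dim\Bb F\quad\text{for all }k.
\]
\end{definition}

The cones visible at $x$ are faces of $G(x)$, and $G(x)$ is one of them. Since faces of polyhedral cones are exposed, they are exactly the cones $N_{T_Q(\varphi(x))}(\nabla\varphi(x)w)$ with $\nabla\varphi(x)w\in T_Q(\varphi(x))$.

\begin{lemma}\label{lem:visible}
Let $F$ be visible at $x$ and let $y\in B(x)F$.
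\begin{itemize}
\item[(i)] We have $\Lambda(x,y)\subset F$.
\item[(ii)] Suppose that $p\in F$ and $y-sB(x)p\notin B(x)F$ for all small $s>0$. Then $y\in B(x)F'$ for some $F'\subset F$ which is visible at $x$ and satisfies $\dim F'<\dim F$.
\end{itemize}
\end{lemma}
\begin{proof}
In Definition~\ref{def:collapse} we have $E=B(x)F$, which gives (i). In (ii), $y\notin\ri E$, so $y$ lies in a proper face $E'$ of $E$. This is also a face of $B(x)G(x)$. Its preimage $F'$ in $G(x)$ is a face of $G(x)$ strictly contained in $F$, and hence has smaller dimension.
\end{proof}

\begin{lemma}\label{lem:rank}
There is $c>0$ such that the following holds for all $F\in\mathcal F$ and all $x$ near $\xb$. We have $\dim B(x)F\ge\dim\Bb F$, and in case of equality every $y\in B(x)\spn F$ can be written as $B(x)\xi$ with $\xi\in\spn F$ and $\norm\xi\le c\norm y$.
\end{lemma}
\begin{proof}
Let $r=\dim\Bb F$. The case $r=0$ is trivial. Otherwise, the $r$-th largest singular value of the restriction of $B(x)$ to $\spn F$ is continuous in $x$ and positive at $\xb$.
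\end{proof}

\begin{lemma}\label{lem:boundary}
Let $F\in\mathcal F$, $p\in\ri F$ and $\yb\in\Bb F\setminus\ri\Bb F$. There is $c'>0$ such that, for $x$ near $\xb$, $\mu\in F$, $s\ge0$ and $y=B(x)(\mu+sp)$,
\[
s\le c'\big(\norm{y-\yb}+\norm{x-\xb}\,\norm\mu\big).
\]
\end{lemma}
\begin{proof}
Since $\Bb p\in\ri\Bb F$, proper separation gives $w\in(\Bb F)^\circ$ with $\ip{w,\yb}=0$ and $\ip{w,\Bb p}=-1$. For $x$ near $\xb$ we have $\ip{w,B(x)p}\le-1/2$. Therefore
\[
-\norm w\norm{y-\yb}\le\ip{w,y}\le\ip{w,(B(x)-\Bb)\mu}-s/2\le\ell\norm w\norm{x-\xb}\norm\mu-s/2.\qedhere
\]
\end{proof}

The last lemma is a variant of Hoffman's error bound.

\begin{lemma}\label{lem:split}
For every convex polyhedral cone $T\subset\R^m$ there is $\alpha>0$ such that each $\xi\in T$ is a sum $\xi^0+\xi^1$ with $\xi^0\in T\cap\ker\Bb$, $\xi^1\in T$ and $\norm{\xi^1}\le\alpha\norm{\Bb\xi}$.
\end{lemma}
\begin{proof}
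Fix generators $a_i$ of $T$ and write $\xi=\sum\theta_ia_i$ with $\theta\ge0$. Let $\theta'$ minimize $\sum\theta_i'$ subject to $0\le\theta'\le\theta$ and $\sum\theta_i'\Bb a_i=\Bb\xi$, and let $J$ be its support. By minimality, no nontrivial nonnegative combination of the vectors $\Bb a_i$, $i\in J$, vanishes. Compactness of the simplex gives $\sum\theta_i'\le\alpha_J\norm{\Bb\xi}$, where $\alpha_J$ depends only on $J$. There are finitely many sets $J$, so $\xi^1:=\sum\theta_i'a_i$ has the required properties.
\end{proof}

\section{Inner calmness* of multiplier mappings}

Given $\yb\in\Bb G(\xb)$ and $F\in\mathcal F$, put
\[
\Lambda_F:=\{\lambda\in F\mid\Bb\lambda=\yb\},\qquad
\mathcal R_F(u):=\{\nabla^2\ip{\lambda,\varphi}(\xb)u\mid\lambda\in\Lambda_F\}+\Bb F+\R\yb .
\]
The set $\mathcal R_F(u)$ is empty if $\Lambda_F$ is. If $\Lambda_F\ne\emptyset$, let $V_F:=\spn(\Lambda_F-\Lambda_F)$ and
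\[
\delta_F(x):=\max\big\{\dist\big(d,\,\spn F\cap\ker B(x)\big)\ \big|\ d\in V_F\cap\ball\big\}.
\]
Thus $V_F$ consists of the directions in which the multipliers in $F$ are nonunique at $\xb$, and $\delta_F(x)\in[0,1]$ measures how much of this freedom is lost at $x$.

\subsection{An obstruction}

If too much freedom is lost, a small perturbation of $\yb$ can force all multipliers to converge slowly. The next lemma makes this precise and needs no constraint qualification.

\begin{lemma}\label{lem:obstruction}
Let $x_k=\xb+t_ku_k\in C$ with $t_k\downarrow0$ and $u_k\to u$. Let $F$ be visible at every $x_k$ and let $v\in\mathcal R_F(u)$. If $\delta_F(x_k)/t_k\to\infty$, then $\Lambda$ is not inner calm* at $(\xb,\yb)$ in direction $(u,v)$.
\end{lemma}
\begin{proof}
Write $v=\nabla^2\ip{\lambda^0,\varphi}(\xb)u+\Bb h$ with $\lambda^0\in\Lambda_F$ and $h=f+\rho\lambda^0$, where $f\in F$ and $\rho\in\R$. Put $\delta_k:=\delta_F(x_k)$, and let $P_k$ be the orthogonal projector onto $(\spn F\cap\ker B_k)^\perp$. The operators $A_k:=\delta_k^{-1}P_k|_{V_F}$ have norm one, so we may assume that $A_k\to A\ne0$. Since $\Lambda_F-\lambda^0$ spans $V_F$, there is $\lambda^1\in\Lambda_F$ such that $d:=\lambda^1-\lambda^0$ satisfies $Ad\ne0$. Define
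\[
s_k:=\big(\norm{A_k-A}+t_k/\delta_k\big)^{1/2},\qquad
\mu_k:=\lambda^0+s_kd+t_kh,\qquad y_k:=B_k\mu_k .
\]
Then $s_k\downarrow0$, and $\mu_k=(1-s_k+t_k\rho)\lambda^0+s_k\lambda^1+t_kf\in F$ for large $k$. Because $\Bb d=0$,
\[
\frac{y_k-\yb}{t_k}=\frac{(B_k-\Bb)\mu_k}{t_k}+\Bb h\to v .
\]
Hence $(x_k,y_k)\in\dom\Lambda$ converges to $(\xb,\yb)$ from $(u,v)$.

Suppose that, along a subsequence, there are $\lambda_k\in\Lambda(x_k,y_k)$ with $\lambda_k=\lambda+O(t_k)$ for some $\lambda$. Lemma~\ref{lem:visible}(i) gives $\lambda_k\in F$. It follows that $\lambda\in\Lambda_F$ and $P_k(\lambda_k-\mu_k)=0$. Dividing the latter by $\delta_k$, we get
\[
A_k(\lambda-\lambda^0)=s_kA_kd+O(t_k/\delta_k).
\]
In the limit, $A(\lambda-\lambda^0)=0$. Consequently,
\[
s_kA_kd=(A_k-A)(\lambda-\lambda^0)+O(t_k/\delta_k)=O(s_k^2).
\]
This forces $Ad=0$, a contradiction.
\end{proof}

\subsection{Exact criteria}

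Under inner semicompactness, and so under MSCQ, there is no other obstruction.

\begin{theorem}\label{thm:main}
Let $Q$ be convex polyhedral. In (i) and (ii), let $\yb\in\Bb G(\xb)$ and assume that $\Lambda$ is inner semicompact at $(\xb,\yb)$.
\begin{itemize}
\item[(i)] Given $u\in\R^n$, the mapping $\Lambda$ is inner calm* at $(\xb,\yb)$ in direction $(u,v)$ for every $v\in\R^n$ if and only if
\begin{equation}\label{eq:criterion}
\yb\notin\ri\Bb F\quad\text{for every $F$ that collapses in direction $u$}.
\end{equation}
In particular, \eqref{eq:criterion} with $u=0$ characterizes inner calmness* at $(\xb,\yb)$.
\item[(ii)] Given $(u,v)\neq0$, the mapping $\Lambda$ is inner calm* at $(\xb,\yb)$ in direction $(u,v)$ if and only if
\begin{equation}\label{eq:defect}
\delta_F(x_k)=O(t_k)
\end{equation}
whenever $x_k=\xb+t_ku_k\in C$, $t_k\downarrow0$, $u_k\to u$, $F$ is visible at every $x_k$, and $v\in\mathcal R_F(u)$.
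\item[(iii)] Without any further assumption, $\Lambda$ is inner calm* at $(\xb,\yb)$ for every $\yb\in\Bb G(\xb)$ if and only if, for all $x\in C$ near $\xb$ and all $F$ visible at $x$,
\begin{itemize}
\item[(a)] $\dim B(x)F=\dim\Bb F$, and
\item[(b)] $\Bb F$ is a subspace whenever $B(x)F$ is a subspace.
\end{itemize}
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Necessity in (i).} Let $F$ collapse in direction $u$ along $x_k$, and let $\yb\in\ri\Bb F=\Bb(\ri F)$. Then $\Lambda_F$ meets $\ri F$, and so $V_F=\spn F\cap\ker\Bb$. This subspace has larger dimension than $\spn F\cap\ker B_k$, and therefore contains a unit vector orthogonal to the latter. Thus $\delta_F(x_k)=1$, and Lemma~\ref{lem:obstruction} applies to each $v$ in the nonempty set $\mathcal R_F(u)$.

\medskip
\emph{Sufficiency in (i).} We prove the following claim by induction on $\dim F$.
\begin{quote}
For each $F\in\mathcal F$ there is $\kappa_F$ with the following property. Let $x_k\in C$ converge to $\xb$ from $u$, let $F$ be visible at every $x_k$, and let $y_k\in B_kF$ converge to $\yb$. Put $\tau_k:=\norm{x_k-\xb}+\norm{y_k-\yb}$. Then, along a subsequence, $\norm{\lambda_k-\lambda}\le\kappa_F\tau_k$ for some $\lambda_k\in\Lambda(x_k,y_k)$ and some $\lambda$.
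\end{quote}
This suffices, because $\mathcal F$ is finite and every sequence in $\dom\Lambda$ has a subsequence along which the visible cone $G(x_k)$ is constant. If a sequence as in the claim exists, then \eqref{eq:R} and Lemma~\ref{lem:visible}(i) imply $\yb\in\Bb F$.

Suppose first that $\yb\in\ri\Bb F$, which includes the case $F=\{0\}$. Fix $\lambda\in\ri F$ with $\Bb\lambda=\yb$. By \eqref{eq:criterion}, $F$ does not collapse in direction $u$, so $\dim B_kF=\dim\Bb F$ for large $k$. Lemma~\ref{lem:rank} gives $\xi_k\in\spn F$ with
\[
B_k\xi_k=y_k-B_k\lambda,\qquad\norm{\xi_k}\le c(1+\ell\norm\lambda)\tau_k .
\]
For large $k$ the vector $\lambda_k:=\lambda+\xi_k$ lies in $F$, and it is the desired multiplier.

Now suppose that $\yb\notin\ri\Bb F$. We move $y_k$ by $O(\tau_k)$ to a smaller face. Fix $p\in\ri F$, take $c'$ from Lemma~\ref{lem:boundary}, and put $M:=c'(1+R)$. Let $s_k$ be the largest number in $[0,M\tau_k+1/k]$ for which
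\[
z_k:=y_k-s_kB_kp\in B_kF .
\]
Since $z_k\to\yb$, \eqref{eq:R} and Lemma~\ref{lem:visible}(i) give $z_k=B_k\mu_k$ with $\mu_k\in F\cap R\ball$ for large $k$. Lemma~\ref{lem:boundary} then yields $s_k\le M\tau_k$, so $s_k$ is not the right endpoint of its interval. By Lemma~\ref{lem:visible}(ii), $z_k\in B_kF'$ for a cone $F'$ of smaller dimension that is visible at $x_k$. Along a subsequence, $F'$ is independent of $k$. The induction hypothesis provides, along a further subsequence, $\lambda_k'\in\Lambda(x_k,z_k)$ and $\lambda$ with
\[
\norm{\lambda_k'-\lambda}\le\kappa_{F'}\big(\tau_k+s_k\norm{B_kp}\big).
\]
Then $\lambda_k:=\lambda'_k+s_kp\in\Lambda(x_k,y_k)$, and the claim holds with
\[
\kappa_F:=\big(1+M+M\norm{\Bb p}\big)\max_{\dim F'<\dim F}\kappa_{F'}+M\norm p .
\]

\medskip
\emph{Proof of (ii).} If \eqref{eq:defect} fails, Lemma~\ref{lem:obstruction} applies to a subsequence. This proves necessity. For sufficiency, let
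\[
(x_k,y_k)=(\xb,\yb)+t_k(u_k,v_k)\in\dom\Lambda,\qquad t_k\downarrow0,\quad(u_k,v_k)\to(u,v).
\]
Call $F\in\mathcal F$ admissible if, along some subsequence, $F$ is visible at $x_k$ and there are $q_k\in G(x_k)$ with $q_k=o(t_k)$ and $y_k-B_kq_k\in B_kF$. A value taken infinitely often by $G(x_k)$ is admissible, with $q_k=0$. Choose an admissible $F$ of least dimension and pass to the corresponding subsequence.

Fix $p\in\ball\cap\ri F$, and let $s_k$ be the largest number in $[0,t_k]$ for which
\[
z_k:=y_k-B_k(q_k+s_kp)\in B_kF .
\]
If $s_k=o(t_k)$ along a subsequence, then Lemma~\ref{lem:visible}(ii) produces an admissible cone of smaller dimension. Hence $\liminf s_k/t_k>0$.

By \eqref{eq:R} and Lemma~\ref{lem:visible}(i), we may assume that $z_k=B_k\mu_k$ with $\mu_k\in F\cap R\ball$ and $\mu_k\to\lambda\in\Lambda_F$. Then
\begin{equation}\label{eq:quotient}
\frac{\Bb(\mu_k+s_kp-\lambda)}{t_k}
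=v_k-\frac{B_kq_k}{t_k}-\frac{(B_k-\Bb)(\mu_k+s_kp)}{t_k}
\to v-\nabla^2\ip{\lambda,\varphi}(\xb)u .
\end{equation}
The left-hand side lies in the closed cone $\Bb F+\R\yb$. Thus $v\in\mathcal R_F(u)$, and \eqref{eq:defect} is available. Relation \eqref{eq:quotient} also shows that, for large $k$,
\[
\norm{\Bb(\mu_k-\lambda)}\le M't_k,\qquad M':=\norm v+\ell R\norm u+\norm{\Bb}+1 .
\]

The members of $\mathcal F$ have only finitely many tangent cones, so one constant $\alpha$ serves all of them in Lemma~\ref{lem:split}. Applying that lemma to $T_F(\lambda)$, we write
\[
\mu_k-\lambda=\xi_k^0+\xi_k^1,\qquad \xi^0_k\in T_F(\lambda)\cap\ker\Bb,\quad\xi_k^1\in T_F(\lambda),\quad\norm{\xi_k^1}\le\alpha M't_k .
\]
Near $\lambda$, the polyhedron $F$ coincides with $\lambda+T_F(\lambda)$. Hence $\xi_k^0\in V_F$, and $\lambda+\xi_k^1\in F$ for large $k$. Moreover, $\xi_k^0\to0$. Subtracting from $\xi_k^0$ its projection onto $\spn F\cap\ker B_k$, we obtain $\zeta_k\in\spn F$ with
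\[
B_k\zeta_k=B_k\xi_k^0,\qquad\norm{\zeta_k}\le\delta_F(x_k)\norm{\xi_k^0}=o(t_k).
\]
Thus $\zeta_k=o(s_k)$, and $p\in\ri F$ gives $s_kp+\zeta_k\in F$ for large $k$. It follows that
\[
\lambda_k:=(\lambda+\xi_k^1)+(s_kp+\zeta_k)+q_k\in G(x_k),\qquad B_k\lambda_k=y_k,
\]
and $\norm{\lambda_k-\lambda}\le(\alpha M'+2)t_k$ for large $k$. So \eqref{eq:ic} holds with $\kappa=2(\alpha M'+2)/\norm{(u,v)}$, which does not depend on the sequence.

\medskip
\emph{Necessity in (iii).} Inner calmness* implies inner semicompactness, so (i) applies to every $\yb\in\Bb G(\xb)$. If (a) fails arbitrarily close to $\xb$, then by Lemma~\ref{lem:rank} some $F$ collapses in direction $0$. By \eqref{eq:perp}, $F\subset G(\xb)$, and any $\yb\in\ri\Bb F$ contradicts (i).

If (b) fails arbitrarily close to $\xb$, there are $x_k\to\xb$ and a cone $F$, visible at each $x_k$, such that $B_kF$ is a subspace while $0\notin\ri\Bb F$. Take $p\in\ri F$ and $s_k:=\norm{x_k-\xb}^{1/2}>0$. Then $y_k:=-s_kB_kp\in B_kF$ and $y_k\to0$. Every $\mu_k\in\Lambda(x_k,y_k)$ lies in $F$ and satisfies $B_k(\mu_k+s_kp)=0$. Lemma~\ref{lem:boundary} with $y=\yb=0$ gives $s_k\le c's_k^2\norm{\mu_k}$, so $\norm{\mu_k}\to\infty$. This contradicts inner semicompactness at $(\xb,0)$.

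\medskip
\emph{Sufficiency in (iii).} By (a), no cone collapses. In view of (i), it remains to prove inner semicompactness. We show by induction on $\dim F$ that, if $x_k\to\xb$, $F$ is visible at every $x_k$ and $y_k\in B_kF$, then along a subsequence $y_k=B_k\lambda_k$ with $\lambda_k\in F$ and $\norm{\lambda_k}=O(\norm{y_k})$.

Suppose that $\Bb F$ is a subspace, which includes the case $F=\{0\}$. Choose $p\in\ri F$ with $\Bb p=0$, and $\varepsilon>0$ with $p+2\varepsilon(\ball\cap\spn F)\subset F$. By (a) and Lemma~\ref{lem:rank}, there are $\xi_k,\pi_k\in\spn F$ with
\[
B_k\xi_k=y_k,\quad\norm{\xi_k}\le c\norm{y_k},\qquad B_k\pi_k=B_kp,\quad\pi_k\to0 .
\]
For large $k$ we can take $\lambda_k:=\xi_k+\varepsilon^{-1}\norm{\xi_k}(p-\pi_k)$.

Suppose that $\Bb F$ is not a subspace, and fix $p\in\ri F$. By (b), $B_kF$ is not a subspace for large $k$. As $B_kp\in\ri B_kF$, this implies $-B_kp\notin B_kF$. Hence there is a largest $s_k\ge0$ with $y_k-s_kB_kp\in B_kF$. Lemma~\ref{lem:visible}(ii) and the induction hypothesis give, along a subsequence,
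\[
y_k=B_k(\mu_k+s_kp),\qquad\mu_k\in F,\quad\norm{\mu_k}=O(\norm{y_k}+s_k).
\]
Lemma~\ref{lem:boundary} with $\yb=0$ yields $s_k\le c'\norm{y_k}+o(1)(\norm{y_k}+s_k)$. Therefore $s_k=O(\norm{y_k})$, and $\lambda_k:=\mu_k+s_kp$ completes the induction.
\end{proof}

\begin{remark}\label{rem:main}
We compare the theorem with the known conditions.
\begin{enumerate}
\item Part (i) contains the last assertion of Theorem~\ref{thm:Benko}. If $F$ is visible along a sequence converging from $u$, then \eqref{eq:perp} gives $F\subset N_{T_Q(\varphi(\xb))}(\nabla\varphi(\xb)u)$. Under \eqref{eq:nondeg} we thus have $\dim\Bb F=\dim F$, and $F$ cannot collapse.
\item For equality and inequality constraints, $\dim B(x)F$ is the rank of the equality gradients together with some of the active inequality gradients. The relaxed constant rank condition of \cite{MS11}, and hence the condition of \cite{Ja84}, excludes any collapse. It also implies MSCQ \cite{MS11}, so it yields inner calmness* at every normal vector.
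\item The proofs never use that $B$ is the transposed Jacobian of $\varphi$. They work for any continuously differentiable matrix function $B$, with $\nabla^2\ip{\lambda,\varphi}(\xb)u$ replaced by the derivative of $B(\cdot)\lambda$ at $\xb$ in direction $u$. The theorem therefore also covers the parameter- and solution-dependent systems of \cite[Section 5.2]{Be21}.
\end{enumerate}
\end{remark}

In the following examples, $Q=\R^m_-$, $\xb=0$, and Robinson's constraint qualification holds. The first shows that the fuzzy and the full property already differ for quadratic data.

\begin{example}
Let $\varphi(x)=(x_3+x_1x_2,\ x_3-x_1x_2)$ and $\yb=(0,0,1)$. At $(t,0,0)$ both constraints are active, with gradients $(0,\pm t,1)$. So $F=\R^2_+$ collapses in direction $u=(1,0,0)$, and $\yb\in\ri\Bb F$. For each of the other faces, $\Lambda_F$ has at most one point. By Theorem~\ref{thm:main}(ii), inner calmness* in direction $(u,v)$ fails exactly for $v\in\mathcal R_{\R^2_+}(u)=\{0\}\times[-1,1]\times\R$.
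\end{example}

\begin{example}\label{ex:curves}
Let $\varphi(x)=(-x_2,\ f(x_1)-x_2)$, where $f\in C^2$ and $f(0)=f'(0)=0$, and let $\yb=(0,-1)$. Only $F=\R^2_+$ can collapse. It is visible at the points $x=(t,0)$ with $f(t)=0$, and there $\dim B(x)F=2$ if and only if $f'(t)\ne0$. Hence $\Lambda$ is inner calm* at $(0,\yb)$ if and only if the simple zeros of $f$ do not accumulate at $0$.

For $f(t)=t^3$ we get inner calmness*, although \eqref{eq:nondeg} fails for $u=(1,0)$ and the constant rank conditions of \cite{Ja84,MS11} fail as well. The functions $f=0$ and $f(t)=e^{-1/t^2}\sin(1/t)$ have the same Taylor series at $0$ and give opposite answers. Thus no exact criterion can be based on the derivatives of $\varphi$ at $\xb$ alone.
\end{example}

\begin{example}
The restriction to visible faces is essential. Let $\varphi(x)=(x_1,\ x_2,\ x_1+x_3^2x_2)$. The active gradients differ from their values at $0$ only at the points $(0,0,t)$ with $t\ne0$, where they are $e_1$, $e_2$ and $e_1+t^2e_2$. The rank of the first and third gradients drops as $t\to0$. However, the visible faces at these points correspond to the index sets $\emptyset$, $\{1\}$, $\{2\}$ and $\{1,2,3\}$. No cone collapses, so $\Lambda$ is inner calm* at $(0,\yb)$ for every $\yb\in N_C(0)$.
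\end{example}

\section{Fuzzy inner calmness* and polyhedrality}

We turn to the other hypothesis of Theorem~\ref{thm:Benko}. We use the following theorem of Klee \cite{Kl59}: a compact convex subset of a Euclidean space of dimension at least two is a polytope if all its orthogonal projections onto planes are polytopes.

\begin{theorem}\label{thm:nonpoly}
Let $Q\subset\R^m$ be closed and convex, let $\zb\in Q$, and suppose that $T_Q(\zb)$ is not polyhedral. Then there are a $C^\infty$ mapping $\varphi$ with $\varphi(0)=\zb$, satisfying Robinson's constraint qualification at $0$, and a vector $\yb\in\ri N_C(0)$ such that $\Lambda$ is not inner calm* at $(0,\yb)$ in the fuzzy sense. If $Q$ has nonempty interior, one can take $n=2$.
\end{theorem}

\begin{proof}
Assume that $\zb=0$ and put $W:=\spn Q$. Choose $e\in\ri Q$ and $\varepsilon>0$ with $e+\varepsilon(\ball\cap W)\subset Q$. Then
\begin{equation}\label{eq:base}
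\ip{\lambda,e}\le-(\varepsilon-\norm z)\norm\lambda\qquad\text{for all }z\in Q,\ \lambda\in N_Q(z)\cap W .
\end{equation}
Hence $D:=\{\lambda\in N_Q(0)\cap W\mid\ip{\lambda,e}=-1\}$ is compact and convex. The cone $N_Q(0)=(N_Q(0)\cap W)+W^\perp$ is not polyhedral, so $D$ is nonempty, generates $N_Q(0)\cap W$, and is not a polytope. Let $\sigma$ be its support function.

\medskip
\emph{Step 1: a slowly turning curve.} By Klee's theorem, $\sigma$ fails to be piecewise linear on some plane in $W$. This plane contains orthonormal vectors $d_0,d_1$ such that $h(s):=\sigma(d_0+sd_1)$ is not affine on any interval $[0,s_0]$ with $s_0>0$. Indeed, otherwise $\sigma$ would be linear on a sector on either side of each direction, and finitely many of these sectors would cover the plane. The convex function
\[
g(s):=h(s)-h(0)-h'_+(0)s
\]
is therefore positive and nondecreasing for $s>0$. For each fixed $\lambda\in D$,
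\begin{equation}\label{eq:gap}
h(s)-\ip{\lambda,d_0+sd_1}\ge g(s)\qquad\text{for all small }s>0 .
\end{equation}
If $\ip{\lambda,d_0}<h(0)$, this follows by continuity. If $\ip{\lambda,d_0}=h(0)$, it follows from $\ip{\lambda,d_1}\le h'_+(0)$.

Choose $\theta_j>0$ decreasing strictly to $0$ with $\theta_j\le g(1/j)/j$. Let $\psi_j\ge0$ be a $C^\infty$ function on $\R$ that is positive exactly on $(\theta_{j+2},\theta_j)$ and whose derivatives of orders $0,\dots,j$ are bounded by $2^{-j}$. Then
\[
r(t):=\sum_{j\ge1}\psi_j(t)\,(d_0+d_1/j)
\]
is $C^\infty$ and vanishes at $0$ together with all its derivatives. For $t\in[\theta_{j+1},\theta_j)$ with $j\ge2$, we have $\psi_j(t)>0$, and only the terms $j-1$ and $j$ contribute. So $r(t)=\rho(t)(d_0+s(t)d_1)$ with $\rho(t)>0$ and $1/j\le s(t)\le1/(j-1)$. In particular,
\begin{equation}\label{eq:slow}
s(t)\to0\quad\text{and}\quad g(s(t))/t\to\infty\qquad\text{as }t\downarrow0 .
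\end{equation}

\medskip
\emph{Step 2: the system.} On $\R\times\R\times W^\perp$ define
\[
\varphi(t,a,w):=r(t)+ae+w,\qquad\yb:=(0,-1,0),\qquad u:=(1,0,0).
\]
With $P$ the orthogonal projector onto $W^\perp$, we have $B(t,a,w)\lambda=(\ip{r'(t),\lambda},\ip{e,\lambda},P\lambda)$. Robinson's constraint qualification follows from \eqref{eq:base}. Moreover, $N_C(0)=\{0\}\times\R_-\times W^\perp$, so $\yb\in\ri N_C(0)$, and $\Lambda(0,\yb)=D$.

We check that $(u,0)$ is tangent to $\dom\Lambda$ at $(0,\yb)$. For small $t>0$, the closed set $\{a\mid r(t)+ae\in Q\}$ contains $\norm{r(t)}/\varepsilon$ and is bounded below by $\sigma(r(t))$. Its minimum $a(t)$ is therefore $o(t)$. The point $r(t)+a(t)e$ lies on the relative boundary of $Q$, so it has a nonzero normal $\lambda(t)\in W$. By \eqref{eq:base} we can normalize so that $\ip{\lambda(t),e}=-1$, and then $\lambda(t)$ is bounded. With $x(t):=(t,a(t),0)$ we get
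\[
\dom\Lambda\ni\big(x(t),B(x(t))\lambda(t)\big)=(0,\yb)+t(u,0)+o(t).
\]

\medskip
\emph{Step 3: failure of the estimate.} Suppose that $\Lambda$ is inner calm* at $(0,\yb)$ in the fuzzy sense. The direction $(u,0)$ then gives feasible points $x_k=(t_k,a_k,0)\to0$ with $t_k>0$, vectors $y_k\to\yb$, and $\lambda_k\in\Lambda(x_k,y_k)$ with $\lambda_k=\lambda+O(t_k)$. Since $\gph\Lambda$ is closed, $\lambda\in D$. The normalized vectors $\mu_k:=-\lambda_k/\ip{\lambda_k,e}$ belong to $N_Q(\varphi(x_k))$ and also satisfy $\mu_k=\lambda+O(t_k)$.

For every $\mu\in D$ we have $\ip{\mu_k-\mu,e}=0$. Monotonicity of $N_Q$ thus gives
\[
0\le\ip{\mu_k-\mu,\varphi(x_k)}=\ip{\mu_k-\mu,r(t_k)} .
\]
With $s_k:=s(t_k)$, this means $\ip{\mu_k,d_0+s_kd_1}\ge h(s_k)$. By \eqref{eq:gap},
\[
g(s_k)\le\ip{\mu_k-\lambda,d_0+s_kd_1}=O(t_k),
\]
which contradicts \eqref{eq:slow}.
\end{proof}

Recall from \cite{BS00} that $Q$ is \emph{$C^2$-cone reducible} at $\zb$ if it coincides near $\zb$ with $\Xi^{-1}(K)$, where $K$ is a closed convex cone, $\Xi$ is $C^2$, $\Xi(\zb)=0$ and $\nabla\Xi(\zb)$ is surjective.

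\begin{corollary}\label{cor:reducible}
For a closed convex set $Q$ that is $C^2$-cone reducible at $\zb$, the following are equivalent.
\begin{itemize}
\item[(i)] The cone $T_Q(\zb)$ is polyhedral.
\item[(ii)] For every $C^2$ mapping $\varphi$ with $\varphi(\xb)=\zb$ that satisfies MSCQ at $\xb$, and for every $\yb\in N_C(\xb)$, the mapping $\Lambda$ is inner calm* at $(\xb,\yb)$ in the fuzzy sense.
\end{itemize}
\end{corollary}
\begin{proof}
Theorem~\ref{thm:nonpoly} shows that (ii) implies (i). Under (i), the cone $K=\nabla\Xi(\zb)T_Q(\zb)$ is polyhedral. Since $\Xi$ is metrically regular around $\zb$, MSCQ passes to the system $\Xi(\varphi(x))\in K$. Theorem~\ref{thm:Benko} therefore applies to its multiplier mapping $\Lambda'$. For $x$ near $\xb$ we have $\Lambda(x,y)=\nabla\Xi(\varphi(x))^T\Lambda'(x,y)$. The two domains agree locally and the matrix is locally Lipschitz in $x$, so \eqref{eq:ic} carries over from $\Lambda'$ to $\Lambda$.
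\end{proof}

For instance, (ii) fails at the vertex of every second-order cone of dimension at least three. For the positive semidefinite cone, it holds exactly at the matrices whose kernel has dimension at most one.

\section{Application: Semismoothness* of the normal cone mapping}

Let $Q$ be convex polyhedral again, and let MSCQ hold at $\xb$. Following \cite{GO21,Be21}, we call $N_C$ \emph{semismooth*} at $(\xb,\yb)$ in direction $(u,v)$ if
\[
\ip{a,u}+\ip{b,v}=0
\]
whenever $(a,b)$ is a limit of regular normals $(a_k,b_k)\in T_{\gph N_C}(x_k,y_k)^\circ$ at points $(x_k,y_k)\in\gph N_C$ converging to $(\xb,\yb)$ from $(u,v)$. In \cite[Section 5.1]{Be21} this property is derived from \eqref{eq:nondeg}. We show that the absence of collapsing cones is enough.

Let $x\in C$ be near $\xb$, let $y\in N_C(x)$, and let $w\in\mathcal K:=T_C(x)\cap\{y\}^\perp$. By \cite[Proposition 3.2 and Theorem 3.3]{GM19}, the function $\lambda\mapsto\ip{w,\nabla^2\ip{\lambda,\varphi}(x)w}$ attains its maximum over $\Lambda(x,y)$, and every maximizer $\lambda$ satisfies
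\begin{equation}\label{eq:GM}
\big(w,\ \nabla^2\ip{\lambda,\varphi}(x)w+w^*\big)\in T_{\gph N_C}(x,y)\qquad\text{for all }w^*\in N_{\mathcal K}(w).
\end{equation}
We need a maximizer of controlled size. Such a bound appears in \cite{MMS22}; we include the short proof.

\begin{lemma}\label{lem:maximizer}
Some maximizer satisfies $\norm\lambda\le\gamma\norm y$, with $\gamma$ from \eqref{eq:MSCQ}.
\end{lemma}
\begin{proof}
Take a maximizer $\hat\lambda$ and put $w':=\nabla^2\ip{\hat\lambda,\varphi}(x)w$. By \eqref{eq:GM}, there are points $(x_k,y_k)=(x,y)+t_k(w,w')+o(t_k)$ in $\gph N_C$ with $t_k\downarrow0$. Choose $\lambda_k\in\Lambda(x_k,y_k)$ with $\norm{\lambda_k}\le\gamma\norm{y_k}$. We may assume that $G(x_k)=G_0$ and $\lambda_k\to\lambda\in\Lambda(x,y)\cap G_0$. By \eqref{eq:perp}, $\lambda_k-\lambda\perp\nabla\varphi(x)w$. Hence
\[
\ip{w,w'}=\lim_k\frac{\ip{w,y_k-y}}{t_k}=\lim_k\frac{\ip{w,(B_k-B(x))\lambda_k}}{t_k}=\ip{w,\nabla^2\ip{\lambda,\varphi}(x)w},
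\]
and $\lambda$ is a maximizer as well.
\end{proof}

\begin{theorem}\label{thm:semismooth}
Let $Q$ be convex polyhedral, let MSCQ hold at $\xb$, and suppose that no cone collapses in direction $u$. Then $N_C$ is semismooth* at $(\xb,\yb)$ in direction $(u,v)$ for all $\yb\in N_C(\xb)$ and $v\in\R^n$.
\end{theorem}
\begin{proof}
Let $(x_k,y_k)=(\xb,\yb)+t_k(u_k,v_k)$ and $(a_k,b_k)\to(a,b)$ be as in the definition. Along a subsequence, $G(x_k)=G_0$ and $y_k\in\ri B_kF$ for a fixed cone $F$ visible at $x_k$. It suffices to find $(w_k,v_k')\to(u,v)$ such that both vectors $\pm(w_k,v_k')$ are tangent to $\gph N_C$ at $(x_k,y_k)$, because then $\ip{a_k,w_k}+\ip{b_k,v'_k}=0$.

Let $w_k$ be the projection of $u$ onto $(B_kG_0)^\perp$. Since $G_0$ does not collapse in direction $u$, Lemma~\ref{lem:rank} gives $u-w_k=B_k\xi_k$ with $\xi_k\in\spn G_0$ and $\norm{\xi_k}\le c\norm{u-w_k}$ for large $k$. By \eqref{eq:perp}, $\ip{u,\Bb\xi_k}=0$. Therefore
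\[
\norm{u-w_k}^2=\ip{u,(B_k-\Bb)\xi_k}\le c\norm u\norm{B_k-\Bb}\norm{u-w_k},
\]
and $w_k\to u$. Both vectors $\pm w_k$ lie in $\mathcal K_k:=T_C(x_k)\cap\{y_k\}^\perp$. Together with $y_k\in\ri B_kF$, this gives
\begin{equation}\label{eq:lineality}
N_{\mathcal K_k}(\pm w_k)=\mathcal K_k^\circ=B_kG_0+\R y_k\supset B_k\spn F .
\end{equation}

Lemma~\ref{lem:maximizer} provides bounded maximizers $\lambda_k\in\Lambda(x_k,y_k)$ for $w_k$, which are also maximizers for $-w_k$. They lie in $F$ by Lemma~\ref{lem:visible}(i), so $\yb\in\Bb F$. The vectors
\[
v_k-\frac{(B_k-\Bb)\lambda_k}{t_k}=\frac{\Bb\lambda_k-\yb}{t_k}
\]
are bounded and belong to $\Bb\spn F$. Hence they equal $\Bb\eta_k$ for a bounded sequence $\eta_k\in\spn F$. It follows that
\[
v_k':=\nabla^2\ip{\lambda_k,\varphi}(x_k)w_k+B_k\eta_k=v_k+o(1)\to v .
\]
By \eqref{eq:GM} and \eqref{eq:lineality}, both vectors $\pm(w_k,v_k')$ are tangent to $\gph N_C$ at $(x_k,y_k)$.
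\end{proof}

By Remark~\ref{rem:main} and Example~\ref{ex:curves}, the hypothesis of this theorem is strictly weaker than \eqref{eq:nondeg}.

\section*{Final Remarks}

For polyhedral $Q$, Theorem~\ref{thm:main} decides inner calmness* of the multiplier mapping of every subregular system, at every normal vector and in every direction. Two questions remain open for nonpolyhedral sets. The mapping constructed in Theorem~\ref{thm:nonpoly} is smooth but not analytic, and we do not know which sets $Q$ have the fuzzy property for all subregular analytic systems. Moreover, without $C^2$-cone reducibility we have shown only that a polyhedral tangent cone is necessary for statement (ii) of Corollary~\ref{cor:reducible}; a characterization for arbitrary closed convex sets is still missing.

\end{document}
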